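\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{define}[thm]{Definition}
\newtheorem{assume}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Characterizing workless and dissipative Lagrange-d'Alembert maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which Lagrange-d'Alembert maps can be produced by forces that never supply energy. Consider a mechanical Hamiltonian with a single potential well and at least three degrees of freedom. On every energy sublevel set, the maps produced by workless forces are exactly the orientation-preserving diffeomorphisms that conserve the energy. The maps produced by strictly dissipative forces are exactly the orientation-preserving embeddings that reduce it by a uniform factor. Both statements can fail for two degrees of freedom. For an arbitrary confining potential we also describe what can be achieved in a prescribed time: up to uniform approximation, the equation $\dot q=p$ may be replaced with the inequality $|\dot q|\le |p|$, in analogy with the Nash-Kuiper theorem. As an application, we obtain neural networks that satisfy the energy inequality for all values of their weights and approximate every orientation-preserving embedding that satisfies it.
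\end{abstract}

\section{Introduction}

Friction, drag, and magnetic and Coriolis forces have one feature in common: they never supply energy to the system on which they act. Such forces are called passive. In this work we consider the forced Hamiltonian system
\begin{equation}\label{eq:system}
\dot q=p,\qquad \dot p=-\nabla V(q)+f(q,p,t),\qquad H(q,p)=\tfrac12|p|^2+V(q),
\end{equation}
on $T^*Q\simeq\R^n\times\R^n$, for which passivity means $p\cdot f\le0$. Brantner and Tyranowski \cite{BT} named the time-$T$ maps of forced Hamiltonian systems \emph{Lagrange-d'Alembert maps}, and showed that their Generalized Forced Hamiltonian Neural Networks (GFHNNs) approximate all of them. Their definition places no restriction on the sign of $p\cdot f$, although the force in each of their deterministic experiments is a friction. We ask which Lagrange-d'Alembert maps remain when $H$ is fixed and $f$ is passive, and how much time is needed to produce them.

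Every passive flow obeys two evident constraints,
\begin{equation}\label{eq:two}
\dot H\le0,\qquad\qquad |\dot q|\le|p|.
\end{equation}
The first is the energy balance. The second is a speed limit, and retains very little of the equation $\dot q=p$. Our first result (Theorem~\ref{thm:relax}) says that for $n\ge3$ there are no further constraints in the uniform topology: the time-$T$ map of any flow satisfying \eqref{eq:two} is a limit of passive Lagrange-d'Alembert maps with the same $T$.

Our second result (Theorem~\ref{thm:main}) is exact, and concerns a potential with a single well. If $n\ge3$ and enough time is allowed, then the speed limit disappears, and the energy balance has to be checked only at the final time. An orientation-preserving embedding $\varphi$ of $\{H\le E\}$ is produced by a workless force if and only if $H\circ\varphi=H$, and by a strictly dissipative force if and only if $H\circ\varphi\le\kappa H$ for some $\kappa<1$. In particular, such a map need not contract volume or respect the symplectic form in any way.

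We now discuss the closest earlier work and the sources of our methods.

\subsection{Learning passive systems}

Dissipation has been built into learned vector fields in Hamiltonian, port-Hamiltonian and Lagrangian form \cite{Desai,Seabourne,Sosanya}. A universal approximation theorem for port-Hamiltonian networks is proved in \cite{DiPersio}. That theorem, like \cite[Theorem~3.4]{BT}, assumes that the target is generated by a system of the given type. Our results decide, from the map alone, when such a system exists.

\subsection{Controllability on groups of diffeomorphisms}

Producing a map by a force is a problem of control by time-dependent feedback. Agrachev and Caponigro \cite{AC} proved that a bracket-generating system without drift on a compact manifold produces every diffeomorphism isotopic to the identity. For linear systems with drift the question goes back to Brockett \cite{Brockett}, and linear target maps are treated in \cite{AG}. Approximation results for systems with drift are given in \cite{AK,BP,Caponigro}. In these works the aim is to reach a whole group of diffeomorphisms. Passivity is a one-sided constraint: the attainable maps form only a semigroup, and the available speed is bounded by the energy. We are not aware of an earlier description of this semigroup. We use the technique of enlarging the set of available vector fields from \cite{JK}, and the observation from \cite{AC} that feedback allows multiplication by functions.

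\subsection{Fast controls and convex integration}

A strong workless force rotates the momentum almost instantly. Averaging a drift over such fast motions is familiar in quantum control \cite{KBG,VKL}, where the fast group is finite-dimensional. Here it consists of diffeomorphisms of spheres. We show that their convex hull is dense, in the $C^\infty$ topology, among all maps into the ball. This is an analogue of the Russo-Dye theorem \cite{RD}, and its proof starts from $L^1$ approximation by diffeomorphisms, in the spirit of \cite{BG}. The outcome resembles the approximation of short embeddings by isometric ones \cite{Kuiper,Nash}. We borrow the reparametrization of loops from convex integration \cite{Gromov}.

\subsection{Monotone isotopies}

A map that lowers the energy is not obviously the end of a motion that lowers it at all times. For univalent self-maps of the disc, a statement of this kind goes back to L\"owner \cite{Loewner}; for quantum channels the corresponding statement is false \cite{WC}. We prove it for smooth embeddings of a ball by an explicit construction.

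\subsection{Outline of the paper}

Section~\ref{sec:passive} introduces passive Lagrange-d'Alembert maps and the operations under which they are closed. Section~\ref{sec:time} treats a prescribed time, and Section~\ref{sec:well} gives the exact characterization in a potential well. Section~\ref{sec:nn} contains the application to neural networks. Section~\ref{sec:examples} gives examples showing the role of the hypotheses, and Section~\ref{sec:summary} lists what remains open.

\section{Passive forces and their Lagrange-d'Alembert maps}\label{sec:passive}

\subsection{Passive forces}

\begin{assume}[{\bf Standing assumptions}]
The Hamiltonian is as in \eqref{eq:system}, and $V(q)\to\infty$ as $|q|\to\infty$. The potential, and all maps, forces and vector fields, are of class $C^\infty$.
\end{assume}

\noindent
The sets $K_E=\{H\le E\}$ are then compact, and $\dot H=p\cdot f$ along solutions of \eqref{eq:system}.

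\begin{define}[{\bf Passive Lagrange-d'Alembert map}]
A force is \emph{passive} if $p\cdot f\le0$, \emph{workless} if $p\cdot f=0$, and \emph{strictly dissipative} if $p\cdot f\le-c|p|^2$ for some $c>0$. We denote by $\cP_T$ the set of time-$T$ maps of \eqref{eq:system} with passive forces, and by $\cP^0_T$ the set of those with workless forces.
\end{define}

\paragraph{Remark.} A passive force vanishes at $p=0$. Its flow exists in forward time and maps each $K_E$ into itself. By modifying the force outside $K_E$ one obtains a complete flow, hence a Lagrange-d'Alembert map in the sense of \cite{BT}, without affecting the motion in $K_E$.

\subsection{Attainable vector fields}

Unless stated otherwise, limits and closures refer to $C^\infty$ convergence on compact sets. Composition is continuous in this topology. We write $X=(w,v)$ for the vector field $\dot q=w$, $\dot p=v$, and $e^{tX}$ for its flow. We put $X_H=(p,-\nabla V)$. We use two standard facts about flows and maps that do not increase $H$.
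\begin{enumerate}[label=(F\arabic*)]
\item If time-dependent vector fields converge in $L^1([0,T];C^r(K_E))$ for all $r$ and $E$, then their flows converge.
\item Let $\Phi_{t,h}(x)$ be smooth in $(t,h,x)$ for $h\ge0$, with $\Phi_{t,0}=\id$ and $\partial_h\Phi_{t,h}|_{h=0}=X_t$. Then $\Phi_{T-h,h}\circ\dots\circ\Phi_{0,h}$, where $h=T/m$, converges to the time-$T$ map of $X_t$ as $m\to\infty$ (see \cite[Theorem~2.3]{BT}).
\end{enumerate}

\begin{define}[{\bf Attainable fields and kicks}]
A vector field $X$ with $XH\le0$ is \emph{attainable} if $e^{tX}\in\overline{\cP}_t$ for all $t>0$. A \emph{kick} is a diffeomorphism $g(q,p)=(q,\gamma(q,p))$ with $|\gamma(q,p)|=|p|$ that is joined to the identity by a smooth path of such diffeomorphisms. We denote by $\cW\subset C^\infty(T^*Q,\R^n)$ the closed convex hull of the components $\gamma$ of all kicks.
\end{define}

\begin{prop}\label{prop:closure}
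\begin{enumerate}[label=(\roman*)]
\item We have $\overline{\cP}_{T'}\circ\overline{\cP}_T\subset\overline{\cP}_{T+T'}$. The attainable fields form a closed convex set. If $X_t$ is attainable for every $t\in[0,T]$, then its time-$T$ map lies in $\overline{\cP}_T$.
\item If $X=(w,v)$ satisfies $XH\le0$ and $w\in\cW$, then $X$ is attainable.
\end{enumerate}
The same statements hold with $\cP^0$ in place of $\cP$ and $XH=0$ in place of $XH\le0$.
\end{prop}

\begin{proof}
\begin{enumerate}[label=\alph*)]
\item By (F1), a force can be switched off near the ends of its time interval with an arbitrarily small effect on its flow. Forces can therefore be concatenated, which gives the inclusion in (i). Closedness follows from (F1). The other two claims follow from (F2), applied to $e^{\theta hX}\circ e^{(1-\theta)hY}$ and to $e^{hX_t}$.

\item Let $k$ be the time-$1$ map of a field $(0,f_s)$ with $f_s$ passive. On the first or the last $\epsilon$ units of time, replace a given force with $\epsilon^{-1}f_s$, where $s$ is the rescaled time. In terms of $s$, the vector field on this interval is $(0,f_s)+\epsilon X_H$. Letting $\epsilon\to0$ shows that $\overline{\cP}_T$ is invariant under composition with $k$ on either side.

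It follows from (F2) that $X+(0,f)$ is attainable whenever $X$ is attainable and $f$ is passive. Kicks and their inverses are maps of the form $k$, with $f_s$ workless. Since $e^{tg^*X_H}=g^{-1}\circ e^{tX_H}\circ g$, the field $g^*X_H$ is attainable for every kick $g$. It conserves $H$, and its first component is $\gamma$.

\item If $w(q,0)=0$, put
\begin{equation}\label{eq:Xw}
W(q,p)=\int_0^1\partial_pw(q,sp)\,ds,\qquad X_w=(w,-W^{\mathsf T}\nabla V).
\end{equation}
Then $w=Wp$, the field $X_w$ conserves $H$, and it depends continuously on $w$. If $w=\sum\theta_j\gamma_j$ is a convex combination of components of kicks, then $X_w$ differs from $\sum\theta_jg_j^*X_H$ by a workless force, and so it is attainable. By closedness, $X_w$ is attainable for all $w\in\cW$. Finally, the field $X$ in (ii) differs from $X_w$ by a passive force, which is workless if $XH=0$.\qedhere
\end{enumerate}
\end{proof}

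\section{Passive maps in a prescribed time}\label{sec:time}

In this section we compute $\cW$ for $n\ge3$ and deduce the first main result.

\subsection{Averages of diffeomorphisms of a sphere}

\begin{prop}\label{prop:sphere}
Let $n\ge3$. Every map $u:S^{n-1}\to\R^n$ with $|u|\le1$ is a $C^\infty$ limit of convex combinations of diffeomorphisms of $S^{n-1}$ that are isotopic to the identity.
\end{prop}

\begin{proof}
We first approximate in $L^1$. Given $\epsilon>0$, choose finitely many disjoint closed discs $D_i$ that cover the sphere up to measure $\epsilon$, and on each of which $u$ is within $\epsilon$ of a constant $c_i$ with $|c_i|\le1$. Write $c_i=\frac12(a_i^++a_i^-)$ with unit vectors $a_i^\pm$. The discs can be shrunk by an isotopy, and, since $n-1\ge2$, their centers can be moved by an isotopy to any distinct positions. Hence there are diffeomorphisms $\gamma^\pm$, isotopic to the identity, that map every $D_i$ into the $\epsilon$-neighborhood of $a_i^\pm$. Then $\|u-\frac12(\gamma^++\gamma^-)\|_{L^1}=O(\epsilon)$.

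Now let $\eta$ be a smooth probability density on $SO(n)$, and put
\[
(\mathcal S u)(\omega)=\int_{SO(n)}u(R\omega)\,\eta(R)\,dR .
\]
After functions on the sphere are lifted to $SO(n)$, this is a convolution with a smooth kernel. Thus $\mathcal S$ is continuous from $L^1$ to $C^\infty$. Riemann sums show that $\mathcal S\gamma^\pm$ is a $C^\infty$ limit of convex combinations of the diffeomorphisms $\gamma^\pm\circ R$. Therefore $\mathcal Su$ lies in the closed convex hull in question. As $\eta$ concentrates at the identity, $\mathcal Su\to u$ in $C^\infty$.
\end{proof}

\subsection{Averages of kicks}

Kicks preserve $z=(q,|p|^2)$. This allows the weights of a convex combination to depend on $z$.

\begin{prop}\label{prop:weights}
Let $w_1,\dots,w_m\in\cW$, and let $\theta_1,\dots,\theta_m$ be nonnegative functions on $\R^{n+1}$ with sum $1$. Then $\sum_j\theta_j(z)w_j\in\cW$.
\end{prop}

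\begin{proof}
It suffices to consider components $w_j$ of kicks. Choose a smooth path of kicks $(q,\gamma_s)$, $s\in[0,1]$, that starts at the identity and satisfies $\gamma_s=w_j$ on an interval $I_j$. Let $b_j\ge0$ be supported in $I_j$ with integral $1$. For $0<\epsilon<1$ define $s(\sigma,z)$ by
\[
\sigma=\int_0^{s(\sigma,z)}\Big(\epsilon+(1-\epsilon)\sum_j\theta_j(z)b_j(s)\Big)ds,\qquad\sigma\in[0,1].
\]
The maps $(q,p)\mapsto(q,\gamma_{s(\sigma,z)}(q,p))$ are smooth. They have smooth inverses of the same form, because $z$ is preserved. As $\sigma$ varies, they form a path of kicks. Hence $\cW$ contains
\[
\int_0^1\gamma_{s(\sigma,z)}\,d\sigma=(1-\epsilon)\sum_j\theta_j(z)w_j+\epsilon\int_0^1\gamma_s\,ds,
\]
and we let $\epsilon\to0$.
\end{proof}

\begin{prop}\label{prop:W}
For $n\ge3$, the set $\conv SO(n)$ is a neighborhood of the zero matrix, and
\[
\cW=\big\{w \;\big|\; |w(q,p)|\le|p|\ \text{ and }\ \partial_pw(q,0)\in\conv SO(n)\ \text{ for all }q,p\big\}.
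\]
\end{prop}

\begin{proof}
\begin{enumerate}[label=\alph*)]
\item Since $n\ge3$, the average of the diagonal matrices in $SO(n)$ with first entry $1$ is $e_1e_1^{\mathsf T}$. Multiplying by rotations gives $\pm e_ie_j^{\mathsf T}\in\conv SO(n)$ for all $i,j$, which proves the first claim.

For a kick we have $\partial_p\gamma(q,0)\in SO(n)$, and this gives the inclusion $\subset$. For the converse we may replace $w$ with $(1-\epsilon)w$, and so assume that $\partial_pw(q,0)$ is interior to $\conv SO(n)$. By Proposition~\ref{prop:weights} and a partition of unity in $z$, it is enough to approximate $w$ by elements of $\cW$ for $z$ in a fixed neighborhood of any given $z_0=(q_0,r_0^2)$.

\item Let $r_0>0$, and put $u(z,\omega)=w(q,r\omega)/r$ for $z=(q,r^2)$ and $\omega\in S^{n-1}$. Mollify $u$ in $z$, and replace the integral with a normalized Riemann sum. This approximates $u$ in $C^\infty$, near $z_0$, by sums $\sum_j\theta_j(z)u(z_j,\omega)$ with weights as in Proposition~\ref{prop:weights}. By Proposition~\ref{prop:sphere}, each $u(z_j,\cdot)$ is a limit of convex combinations of endpoints $\gamma_1$ of isotopies $\gamma_s$ of the sphere. Let $\chi$ be a cutoff function that vanishes near $0$ and equals $1$ on $[r_0/2,\infty)$. Then $(q,r\omega)\mapsto(q,r\gamma_{\chi(r)}(\omega))$ is a kick. Proposition~\ref{prop:weights} gives the required approximation.

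\item Let $r_0=0$, and write $w=Wp$ as in \eqref{eq:Xw}. Since $W(q_0,0)$ is an interior point, it is a convex combination $\sum\theta_jR_j$, with positive weights, of rotations that span the space of all matrices. The subspaces $R_j\,\mathfrak{so}(n)$ then span this space as well. Thus $(B_j)\mapsto\sum\theta_jR_je^{B_j}$, with $B_j$ skew, is a submersion at $0$. It follows that near $(q_0,0)$
\[
W(q,p)=\sum_j\theta_jR_je^{B_j(q,p)},\qquad B_j(q_0,0)=0 .
\]
Let $\chi$ be a cutoff function that equals $1$ near $(q_0,0)$, is supported within distance $\delta$ of this point, and has gradient $O(1/\delta)$. The maps $(q,p)\mapsto(q,e^{s\chi B_j}p)$, $0\le s\le1$, are $O(\delta)$-close to the identity in $C^1$. For small $\delta$ they are therefore kicks. Hence $\sum\theta_jR_je^{\chi B_j}p$ belongs to $\cW$, and it equals $w$ near $(q_0,0)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Relaxation theorem}

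\begin{thm}[{\bf Relaxation theorem for passive forces}]\label{thm:relax}
Let $n\ge3$. Let $\varphi_t$, $t\in[0,T]$, be the flow of a time-dependent vector field $X_t=(w_t,v_t)$ such that
\begin{equation}\label{eq:R12}
X_tH\le0,\qquad\qquad|w_t(q,p)|\le|p|.
\end{equation}
Then there are passive forces whose flows $F^k_t$ satisfy $F^k_T\to\varphi_T$ uniformly on compact sets. The positions and the energies along $F^k_t$ converge to those along $\varphi_t$, uniformly on compact subsets of $T^*Q\times[0,T]$. If in addition
\begin{equation}\label{eq:R3}
\partial_pw_t(q,0)\in\conv SO(n)\qquad\text{for all $q$ and $t$},
\end{equation}
then the convergence $F^k_T\to\varphi_T$ can be taken in $C^\infty$. If $X_tH=0$, then the forces can be taken workless.
\end{thm}

\begin{proof}
Under \eqref{eq:R3}, Propositions~\ref{prop:closure} and~\ref{prop:W} give $\varphi_T\in\overline{\cP}_T$, and $\varphi_T\in\overline{\cP^0_T}$ if $X_tH=0$.

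Without \eqref{eq:R3}, we may assume by (F2) that $X=(w,v)$ is autonomous. Write $w=Wp$ and $A(q)=W(q,0)$, so that $\|A\|\le1$. The group $SO(n)$ acts transitively on spheres. Hence for each $q$ there is $A'\in\conv SO(n)$ with $(A'-A(q))^{\mathsf T}\nabla V(q)=0$. A partition of unity gives a smooth $A'(q)\in\conv SO(n)$ with $|(A'-A)^{\mathsf T}\nabla V|<\epsilon$ everywhere. Let $\chi$ be a compactly supported cutoff function equal to $1$ near $0$, and put
\[
X'=X+\chi(p/\delta)\,\big((A'-W)p,\ -(A'-W)^{\mathsf T}\nabla V\big).
\]
Then $X'H=XH$. The first component of $X'$ is pointwise a convex combination of $w$ and $A'p$, and equals $A'p$ near $p=0$. Thus $X'$ satisfies \eqref{eq:R12} and \eqref{eq:R3}. On $K_E$ we have $|X'-X|\le\epsilon+O(\delta)$. Gr\"onwall's inequality, with the Lipschitz constant of $X$, shows that $e^{TX'}\to e^{TX}$ uniformly on $K_E$ as $\epsilon,\delta\to0$.

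For the claim about positions and energies, apply the result on each interval of a fine partition of $[0,T]$, and concatenate the forces. Between the partition points, the speeds are bounded on $K_E$ and the energies are monotone.
\end{proof}

\paragraph{Remark.} Every passive system \eqref{eq:system} satisfies \eqref{eq:R12} and \eqref{eq:R3}. So for each $T$ the theorem identifies the closure of $\cP_T$, in both topologies, with the closure of the set of time-$T$ maps defined by these conditions. No time is lost in the approximation. Taking $X=0$ shows that the identity is a limit of maps in $\cP^0_T$ for every $T$.

\section{Passive maps in a potential well}\label{sec:well}

We now leave the time free, and make the following assumption throughout Sections~\ref{sec:well} and~\ref{sec:nn}.

\begin{assume}[{\bf Single well}]
We have $n\ge3$ and $V(0)=0$. The origin is the only critical point of $V$, and it is nondegenerate.
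\end{assume}

\noindent
There is then a diffeomorphism $y$ of $\R^n$ with $V=\frac12|y|^2$. To obtain it, extend a Morse chart along a vector field $\zeta$ that is the Euler field of the chart near $0$ and satisfies $\zeta V=2V$. We use the coordinates $x=(y,p)\in\R^d$, $d=2n$. In them $H=\frac12|x|^2$, the sets $K_E$ are balls, and a force is still a field in the $p$-directions. All balls below are closed and centered at $0$. We denote by $\overline{\cP}$ and $\overline{\cP^0}$ the closures of $\bigcup_T\cP_T$ and $\bigcup_T\cP^0_T$. Both are semigroups.

A vector field $Y$ on a ball with $Y(0)=0$ can be written as $Y(x)=(\mathcal LY)(x)\,x$. If $x\cdot Y=0$, it can also be written as $Y(x)=(\mathcal L^0Y)(x)\,x$ with a skew matrix. Here
\begin{equation}\label{eq:L}
(\mathcal LY)(x)=\int_0^1DY(sx)\,ds,\qquad(\mathcal L^0Y)(x)=\int_0^1s\,(DY-DY^{\mathsf T})(sx)\,ds .
\end{equation}
For the second identity, differentiate $x\cdot Y=0$ to get $Y=-DY^{\mathsf T}x$, and integrate $\frac{d}{ds}[sY(sx)]$.

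\subsection{Flows that do not increase the energy}

\begin{prop}\label{prop:flows}
The time-$1$ map of a time-dependent vector field $X_t$ on $\R^d$ lies in $\overline{\cP^0}$ if $x\cdot X_t=0$, and in $\overline{\cP}$ if $x\cdot X_t\le0$.
\end{prop}

\begin{proof}
By (F2) it suffices to consider autonomous fields.
\begin{enumerate}[label=\alph*)]
\item Let $\mathfrak g$ be the set of fields with $x\cdot X=0$ and $e^{tX}\in\overline{\cP^0}$ for all $t\in\R$. By (F1) and (F2), it is a closed vector space. It is invariant under pullback by the flows of its elements, and hence it is a Lie algebra.

Suppose that $XH=0$ and that the first component of $X$ vanishes at $p=0$. After multiplication by a cutoff function of $H$ and by a small constant, $\pm X$ satisfies \eqref{eq:R12} and \eqref{eq:R3}. Hence $X\in\mathfrak g$. In particular, with $L_{ij}=x_i\partial_j-x_j\partial_i$, we have $aL_{ik}\in\mathfrak g$ for every function $a$ whenever $x_k$ is a momentum coordinate. If $x_i$ and $x_j$ are distinct position coordinates, then
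\[
[aL_{ik},L_{kj}]=aL_{ij}-(L_{kj}a)L_{ik},
\]
so $aL_{ij}\in\mathfrak g$ too. By \eqref{eq:L}, the algebra $\mathfrak g$ contains every field with $x\cdot X=0$. In particular, $SO(d)\subset\overline{\cP^0}$.

\item The fields with $x\cdot X\le0$ whose forward flows lie in $\overline{\cP}$ form a closed convex cone $\mathfrak c$. It contains $\mathfrak g$ and is invariant under $SO(d)$. It contains the passive force $-a(x)p_1\partial_{p_1}$ for every function $a\ge0$, by Proposition~\ref{prop:closure}(ii) and $0\in\cW$. Hence it contains $-a(x)(u\cdot x)u$ for every unit vector $u$.

Now let $x\cdot X\le0$. Replacing $X$ with $X-\epsilon x$, we may assume that $h=-x\cdot X$ satisfies $h\ge\epsilon|x|^2$. We claim that $h$ is a finite sum
\begin{equation}\label{eq:squares}
h(x)=\sum_ka_k(x)(u_k\cdot x)^2,\qquad a_k\ge0,\quad|u_k|=1.
\end{equation}
Away from $0$, use $h=(h/|x|^2)\sum x_k^2$. Near $0$, write $h=x\cdot S(x)x$ with $S$ symmetric and $S(0)$ positive definite. Then $S(0)$ is a combination, with positive coefficients, of matrices $u_ku_k^{\mathsf T}$ that span the symmetric matrices. The same is true of $S(x)$ near $0$, with smooth coefficients. A partition of unity gives \eqref{eq:squares}. The field $X+\sum a_k(u_k\cdot x)u_k$ lies in $\mathfrak g$, and so $X\in\mathfrak c$.\qedhere
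\end{enumerate}
\end{proof}

\subsection{Monotone isotopies}

We call an orientation-preserving embedding $\varphi$ of a ball a \emph{contraction} if $|\varphi(x)|\le\kappa|x|$ for some $\kappa<1$. No bound on its Lipschitz constant is implied. We call a piecewise smooth path of embeddings $\varphi_t$ \emph{monotone} if $|\varphi_t(x)|$ is nonincreasing in $t$ for every $x$.

\begin{prop}\label{prop:monotone}
Every contraction $\varphi$ of a ball $B$ is joined to the identity by a monotone path that starts at the identity and ends at $\varphi$.
\end{prop}

\noindent
The idea is to lower a ceiling on $|x|$. It picks up each point when it reaches the level $|x|$, and releases it at the level $|\varphi(x)|$. While the points are pressed against the descending ceiling, they can be rearranged freely.

\begin{proof}
\begin{enumerate}[label=\alph*)]
\item We first reduce to the case where $\varphi$ is a homothety near $0$. Choose $\mu<1$ with $\kappa<\mu^2$. By the polar decomposition, $A=D\varphi(0)=\mu^2Oe^{-S}$ with $O\in SO(d)$ and $S$ positive definite. Let $\chi_\delta(x)=\chi(x/\delta)$, where $\chi$ is a cutoff function supported in the unit ball and equal to $1$ near $0$. Put
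\[
\nu(x)=x+\chi_\delta(x)\big(A^{-1}\varphi(x)-x\big),\qquad\tau=O\circ\sigma\circ(\mu\nu),
\]
where $\sigma$ is the time-$1$ map of $-\chi_\delta(x)Sx$. We have $D\nu=I+O(\delta)$, so for small $\delta$ the straight line from the identity to $\mu\nu$ is a monotone path. The maps $\sigma$ and $O$ are also ends of monotone paths, and hence so is $\tau$.

For $|x|\ge\delta/\mu$ we have $\tau(x)=\mu Ox$, so $|\varphi(x)|\le\mu|\tau(x)|$ there, and $\tau(B)=\mu B$. Since $\sigma(x)=e^{-sS}x$ for some $s=s(x)\in[0,1]$, for $|x|\le\delta/\mu$ we have
\[
|\tau(x)|\ge\mu|e^{-S}\nu(x)|=\mu^{-1}|A\nu(x)|=\mu^{-1}(1+O(\delta))|\varphi(x)|.
\]
Near $0$ we have $\tau=\varphi/\mu$. Thus, for small $\delta$, the map $\varphi\circ\tau^{-1}$ is a contraction of $\mu B$ that equals $\mu\,\id$ near $0$. It suffices to treat this map.

\item Assume now that $\varphi=\mu\,\id$ near $0$ and $|\varphi(x)|\le\kappa|x|$ on a ball $B$ of radius $r_0$. Choose $\beta>1$ with $\kappa'=\beta\kappa<1$, and put $c_1=r_0/\kappa'$. Choose $\epsilon\in(0,1)$ such that $\varphi=\mu\,\id$ on the ball of radius $\epsilon c_1$, and put $\lambda=\mu\epsilon<\kappa'$.

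For a diffeomorphism $\alpha$ of $[0,\infty)$ that is linear near $0$, write $\alpha_c(x)=c\,\alpha(|x|/c)\,x/|x|$. Fix such an $\alpha$ with $\alpha(u)\le u$ everywhere, $\alpha(u)=\epsilon u$ for $u\le1$, and $\alpha(u)=u$ for $u\ge\beta$. For $0<c\le c_1$ define the embedding $\psi_c=\varphi\circ\alpha_c$ of $B$. Then
\[
\psi_c(x)=\lambda x\quad\text{if }|x|\le c,\qquad\qquad\psi_c(x)=\varphi(x)\quad\text{if }|x|\ge\beta c.
\]
In the remaining shell $c\le|x|\le\beta c$ we have
\begin{equation}\label{eq:shell}
\lambda\le|\psi_c(x)|/c\le\kappa',\qquad\qquad\big|c\,\partial_c\log|\psi_c(x)|\big|\le L,
\end{equation}
with $L$ independent of $c$. The lower bound follows from injectivity. The last bound holds because $\partial_c\alpha_c$ and $D\varphi$ are bounded.

\item Choose a diffeomorphism $\rho$ of $[0,\infty)$ with $\rho(u)=u/\lambda$ for $u\le\lambda\kappa'$ and $\rho(u)=u$ for $u\ge1$, whose logarithmic slope $\ell=u\rho'/\rho$ satisfies
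\[
0<\ell\le1\quad\text{everywhere},\qquad\qquad\ell\le\frac1{1+L}\quad\text{on }[\lambda,\kappa'].
\]
This is possible: the only constraint is $\int_{\lambda\kappa'}^1\ell\,du/u=\log(1/\kappa')$, and each of the intervals $[\lambda\kappa',\lambda]$ and $[\kappa',1]$ has logarithmic length $\log(1/\kappa')$. Put $\varphi_c=\rho_c\circ\psi_c$. For $x\ne0$, with $\ell$ evaluated at $|\psi_c(x)|/c$, we get
\[
c\,\partial_c\log|\varphi_c(x)|=1-\ell+\ell\,c\,\partial_c\log|\psi_c(x)|\ \ge0 .
\]
Indeed, the last term vanishes outside the shell, and \eqref{eq:shell} applies inside it. Moreover, $\varphi_{c_1}=\id$ on $B$. So as $c$ decreases from $c_1$ to any $c_0>0$, we obtain a monotone path.

\item For each $x$ we have $\varphi_c(x)=\varphi(x)$ when $c$ is small. Hence $|\varphi|\le|\varphi_{c_0}|$. Take $c_0$ so small that $\varphi=\mu\,\id$ on a neighborhood of the ball of radius $\beta c_0/\mu$. Outside this ball $\varphi_{c_0}=\varphi$. Inside it, both maps are radial, with profiles of positive derivative. The straight line from $\varphi_{c_0}$ to $\varphi$ is therefore a monotone path of embeddings, and it completes the construction.\qedhere
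\end{enumerate}
\end{proof}

\begin{prop}\label{prop:dense}
Every contraction of a ball is the restriction of an element of $\overline{\cP}$. Every orientation-preserving diffeomorphism $\varphi$ of a ball with $|\varphi(x)|=|x|$ is the restriction of a diffeomorphism of $\R^d$ that lies in $\overline{\cP^0}$.
\end{prop}

\begin{proof}
A contraction extends to a contraction of a slightly larger ball. Apply Proposition~\ref{prop:monotone} there, and cut off the vector field generating the path outside the images of the original ball. The resulting field satisfies $x\cdot X_t\le0$, so Proposition~\ref{prop:flows} applies.

In the second case, the path $\varphi(sx)/s$ joins $D\varphi(0)\in SO(d)$ to $\varphi$ and preserves $|x|$. By \eqref{eq:L}, it is generated by a field $A_s(x)x$ with $A_s$ skew. Extend $A_s$ to $\R^d$ and apply Proposition~\ref{prop:flows}.
\end{proof}

\subsection{Exact correction}

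The next proposition turns approximation into equality. It covers a \emph{workless case} and a \emph{dissipative case}, in which the forces are respectively workless and strictly dissipative.

\begin{prop}\label{prop:exact}
Let $K$ be a ball contained in the interior of a ball $K'$. In each of the two cases there are forces $f$, defined on intervals $[0,T_0]$, whose time-$T_0$ maps $F$ are arbitrarily close to the identity and have the following property. Let $\psi$ be sufficiently close to $F$ in $C^2(K')$, with $\psi(0)=0$, and with $|\psi(x)|=|x|$ in the workless case. Then $\psi$ agrees on $K$ with the time-$T_0$ map of a force of the same kind. Near $t=T_0$ this force equals $-cp$, where the constant $c\ge0$ depends only on $f$.
\end{prop}

\begin{proof}
\begin{enumerate}[label=\alph*)]
\item Put $(\mathfrak a,\Lambda)=(\mathfrak{so}(d),\mathcal L^0)$ in the workless case and $(\mathfrak a,\Lambda)=(\mathfrak{gl}(d),\mathcal L)$ in the dissipative case. The operator $\Lambda$ sends a linear field $ax$, $a\in\mathfrak a$, to the constant $a$.

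Fix a ball $K_1$ strictly between $K$ and $K'$. Let $\psi$ be close to the identity and normalized as in the statement. Put $m=\frac12(\id+\psi)$ and $Y=(\psi-\id)\circ m^{-1}$. Then $Y(0)=0$, and in the workless case $x\cdot Y=0$. The function $\Xi_\psi=(\Lambda Y)\circ m:K_1\to\mathfrak a$ is small and satisfies
\begin{equation}\label{eq:cayley}
\psi(x)-x=\tfrac12\,\Xi_\psi(x)\big(\psi(x)+x\big).
\end{equation}
This linear equation determines $\psi(x)$ from $x$ and $\Xi_\psi(x)$. The map $\psi\mapsto\Xi_\psi$ is continuous from $C^2$ to $C^1$.

\item Choose $R_j\in SO(d)$ and $n\times n$ matrices $b_j$, skew in the workless case, such that the matrices
\[
a_j=R_j^{-1}\hat b_jR_j,\qquad\hat b_j=\diag(0,b_j),\qquad j=1,\dots,N,
\]
form a basis of $\mathfrak a$. Signed permutation matrices $R_j$ suffice. Since $SO(d)\subset\overline{\cP^0}$, there is a workless force $f$, vanishing near $T_0$, whose flow $F_t$ is as close as we wish to $R_j$ at times $0<t_1<\dots<t_N<T_0$, and to the identity at time $T_0$. In the dissipative case we add a damping $-cp$, so weak that these properties persist. In the workless case we put $c=0$.

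Let $\beta_j(t)\ge0$ have integral $1$ and be supported very close to $t_j$. For $\xi\in\R^N$, let $F_t^\xi$ be the flow of the force $f+\sum_j\xi_j\beta_j(t)b_jp$. This force is of the required kind for small $\xi$. By variation of constants,
\[
\partial_{\xi_j}F^\xi_{T_0}(x)\big|_{\xi=0}=DF(x)\int\beta_j(t)\,DF_t(x)^{-1}\,\hat b_jF_t(x)\,dt .
\]
The right-hand side is as close as we wish to $a_jx$ in $C^2(K')$.

\item Put $\Xi(x,\xi)=\Xi_{F^\xi_{T_0}}(x)$. When this is differentiated in $\xi$ at $\xi=0$, the terms that come from varying $m$ contain a first or second derivative of $F-\id$, and so they are small. The remaining term is close to $\Lambda(a_jx)=a_j$. Hence $\partial_\xi\Xi(x,0)$ is invertible for all $x\in K_1$.

By the implicit function theorem, if $\psi$ is close enough to $F$ in $C^2(K')$, then the equation $\Xi(x,\xi(x))=\Xi_\psi(x)$ has a smooth solution $\xi(x)$ that is small in $C^1(K_1)$. By \eqref{eq:cayley}, the maps $\Gamma_t(x)=F^{\xi(x)}_t(x)$ satisfy $\Gamma_{T_0}=\psi$ on $K_1$.

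\item The maps $\Gamma_t$ are $C^1$-close to $F_t$, so they are embeddings of $K_1$. Let $\chi$ be a cutoff function that equals $1$ on $K$ and is supported in the interior of $K_1$. The force
\[
f(x,t)+\sum_j(\chi\xi_j)\big(\Gamma_t^{-1}(x)\big)\,\beta_j(t)\,b_jp,
\]
with the sum extended by zero outside $\Gamma_t(K_1)$, is smooth and of the required kind. Its flow on $K$ is $\Gamma_t$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Characterization theorem}

\begin{thm}[{\bf Characterization of passive Lagrange-d'Alembert maps}]\label{thm:main}
Let $n\ge3$, let $V$ be a single well, and let $\varphi:K_E\to T^*Q$ be a smooth map, where $E>0$.
\begin{enumerate}[label=(\roman*)]
\item The map $\varphi$ is the restriction of the time-$T$ map of a workless force, for some $T>0$, if and only if it is an orientation-preserving embedding and $H\circ\varphi=H$.
\item The map $\varphi$ is the restriction of the time-$T$ map of a strictly dissipative force, for some $T>0$, if and only if it is an orientation-preserving embedding and $H\circ\varphi\le\kappa H$ for some $\kappa<1$.
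\end{enumerate}
In both cases, such a force then exists for every sufficiently large $T$.
\end{thm}

\begin{proof}
Flow maps are orientation-preserving embeddings, and necessity in (i) is clear. In (ii) we have $H(x)-H(\varphi(x))\ge cI(x)$, where $I(x)=\int_0^T|p(t)|^2dt$ is computed along the solution starting at $x$. If $p(t)\equiv0$, then $\nabla V(q)=0$, because $f(q,0,t)=0$; thus $x=0$. The same argument for the system linearized at $0$ shows that the Hessian of $I$ at $0$ is positive definite. Hence $I\ge c'H$ on $K_E$ for some $c'>0$, which proves necessity.

For sufficiency, put $K=K_E$. In case (i), the embedding $\varphi$ maps each sphere onto itself, and we extend it to $\R^d$ by Proposition~\ref{prop:dense}. In case (ii), we extend it to a contraction of a larger ball. Choose balls $K\Subset K'\Subset K''$ in the interior of the new domain. Take $F$, $T_0$ and $c$ from Proposition~\ref{prop:exact}. In case (ii), take $F$ so close to the identity that $\varphi\circ F^{-1}$ is a contraction of $K''$.

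By Proposition~\ref{prop:dense}, the map $\varphi\circ F^{-1}$ is approximated on $K''$, as closely as we wish, by a map $G$ in some $\cP^0_{T_1}$ or $\cP_{T_1}$, respectively. We have $F(K')\subset K'$. So if the approximation is good enough, then $\psi=G^{-1}\circ\varphi$ is defined on $K'$ and lies in the neighborhood of $F$ required in Proposition~\ref{prop:exact}.

This is an open condition on $G$. By the remark after Theorem~\ref{thm:relax}, we may therefore replace $T_1$ with any larger time. By (F1), we may also assume that the force of $G$ equals $-cp$ near its initial time, and in case (ii) that it is strictly dissipative. Now $\psi(0)=0$, and $|\psi(x)|=|x|$ in case (i). Proposition~\ref{prop:exact} gives a force that produces $\psi$ on $K$. Following it with the force of $G$ gives a smooth force that produces $G\circ\psi=\varphi$ in time $T_0+T_1$.
\end{proof}

\section{Passive neural networks}\label{sec:nn}

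Theorem~\ref{thm:main} suggests a passive variant of the GFHNN architecture for a known Hamiltonian. Define a \emph{passive network} to be a finite composition of flows $e^{hX_H}$, $h>0$, and maps
\begin{equation}\label{eq:block}
(q,p)\longmapsto\Big(q,\ \exp\big(\tilde A-\tilde A^{\mathsf T}-\tilde S^{\mathsf T}\tilde S\big)\,p\Big),
\end{equation}
where $\tilde A(q,p)$ and $\tilde S(q,p)$ are matrix-valued multilayer perceptrons with activation $\tanh$. The map \eqref{eq:block} is a Lagrange-d'Alembert-Euler map in the sense of \cite{BT}, with zero kinetic and potential terms. It does not increase $|p|$. So a passive network does not increase $H$, whatever its weights are.

\begin{thm}[{\bf Universal approximation theorem for passive networks}]
Let $n\ge3$, let $V$ be a single well, and let $r\ge1$. An embedding $\varphi:K_E\to T^*Q$ is a $C^r$ limit of passive networks if and only if it preserves orientation and $H\circ\varphi\le H$.
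\end{thm}

\begin{proof}
Every passive network fixes $0$ and has a positive Jacobian determinant there. This and the energy inequality give necessity.

Conversely, in the coordinates $x$ the map $\varphi$ is the limit of the contractions $(1-\epsilon)\varphi$. By Theorem~\ref{thm:main}, we may assume that $\varphi$ is produced by a strictly dissipative force $f$. We can write $f=B(q,p,t)p$ with $B+B^{\mathsf T}$ negative definite. Near $p=0$, take $B=\int_0^1\partial_pf(q,sp,t)\,ds$. Away from $p=0$, take $B=|p|^{-2}(fp^{\mathsf T}-pf^{\mathsf T}+(p\cdot f)I)$. Then combine the two by a partition of unity. Thus $B=A-A^{\mathsf T}-S^{\mathsf T}S$ with smooth $A$ and $S$.

By (F2), $\varphi$ is a limit of alternating compositions of $e^{hX_H}$ and maps $(q,p)\mapsto(q,e^{hB(q,p,t_j)}p)$. Perceptrons with a smooth, bounded, nonconstant activation are dense in $C^r$ on compact sets \cite{Hornik}. Approximating $hA$ and $\sqrt h\,S$ by perceptrons on the invariant set $K_E$ completes the proof.
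\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Running trajectories forward and backward}

Let $n\ge3$, and let $a:T^*Q\to[-1,1]$ be any smooth function. The field $aX_H$ conserves $H$ and satisfies \eqref{eq:R12}. By Theorem~\ref{thm:relax}, its time-$T$ map is a uniform limit, on compact sets, of time-$T$ maps of workless forces. A force that does no work can therefore let some trajectories run, hold others in place, and send still others backward at full speed.

\subsection{The harmonic oscillator with one or two degrees of freedom}

Theorem~\ref{thm:main} is false for $n\le2$. Let $V=\frac12|q|^2$, and let $F_t$ be a passive flow. The matrix $M(t)=DF_t(0)$ satisfies
\[
\dot M=\begin{pmatrix}0&I\\-I&C(t)-S(t)\end{pmatrix}M,
\]
with $C$ skew and $S$ positive semidefinite. Let $U(t)$ be the orthogonal solution of the same equation with $S$ omitted. Since $\|M\|\le1$, differentiating $U^{-1}M$ gives
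\begin{equation}\label{eq:linear}
\|M(T)-U(T)\|\le\int_0^T\tr S\,dt=-\log\det M(T).
\end{equation}

For $n=2$, the matrix $C$ is a multiple of the rotation $J$ by $\pi/2$. So $U(T)$ commutes with $\diag(J,J)$, whereas $R=\diag(1,-1,1,-1)\in SO(4)$ anticommutes with it. Hence $\|\kappa R-U(T)\|\ge\kappa$. If $M(T)=\kappa R$, then \eqref{eq:linear} gives $\kappa\le4\log(1/\kappa)$, which fails for $0.9\le\kappa\le1$. Thus neither $R$ nor $0.9R$ is produced by a passive force in any time.

For $n=1$, the only workless force is zero. Also, $U(T)=-I$ when $T$ is an odd multiple of $\pi$, so by \eqref{eq:linear} the contraction $0.9\,\id$ is not produced at any such time.

\subsection{Potentials with several wells}

Suppose that $V$ has a nondegenerate critical point $q_*$ that is not a minimum. Every passive flow fixes $(q_*,0)$, and its Jacobian determinant there is $\exp\int\tr\partial_pf\,dt\le1$. The downward gradient flow of $H$, for a metric that makes an unstable eigenvalue large, does not increase $H$ but has Jacobian determinant greater than $1$ at this point. So with several wells, the energy inequality is not the only obstruction, even for $C^1$ approximation.

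\section{Summary}\label{sec:summary}

We characterized the Lagrange-d'Alembert maps of passive forces for at least three degrees of freedom. In a prescribed time, and up to uniform approximation, they are constrained only by the energy balance and the speed limit. In a potential well, with the time left free, the maps of workless and of strictly dissipative forces are determined exactly by their orientation and their effect on the energy. A network that enforces the energy inequality therefore captures all the structure that passivity imposes on such maps.

Several questions remain open. We do not know whether Theorem~\ref{thm:relax} holds for $n=2$. Proposition~\ref{prop:sphere} fails there, because a convex combination of diffeomorphisms of the circle is a curve of length at most $2\pi$. Theorem~\ref{thm:main} gives no bound on the time, and we have not proved an exact version of Theorem~\ref{thm:relax}. The forces we construct are large and vary rapidly, so bounds on their size would be needed to relate these results to a particular physical model. Finally, an exact characterization for several wells would have to include conditions at the saddle points.

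\end{document}
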